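# Where DIRECT spends its time: sampling law and mean loss in global extremum seeking without termination

Claude

*Autonomous unpublished manuscript*

**Abstract**

When DIRECT is used for extremum seeking, every point it samples is applied to the plant. This paper determines, up to constant factors, how these points are distributed and what they cost on average if the algorithm is never stopped. Ties between rectangles of equal size are assumed to be broken. With exact measurements and no balance parameter, the mean loss over $n$ samples tends to zero for every Lipschitz map whose minimisers form a null set. For nondegenerate minima its exact order is $n^{-1/2}$. This convergence is fragile. Let $\sigma$ be the sum of the measurement error bound and the balance term, and let the sublevel volumes obey a growth condition, which covers nondegenerate minima and nonconstant analytic maps with an interior minimiser. For small $\sigma>0$, the worst-case asymptotic mean loss then has exact order $1/\log(1/\sigma)$. The balance parameter, one erroneous measurement and uniform random noise each suffice to attain this order. When the errors are absent or dominated by the balance term, the sample density is asymptotically comparable to the reciprocal of a sublevel volume. For exponentially settling plants that meet the growth condition, with no sensor noise or balance term, the asymptotic mean output error is $O(1/T)$ in the waiting time $T$. An example attains this bound.

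*Key words:* Extremum seeking control, DIRECT method, sampling density, cumulative regret, robustness analysis.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Omega$, $\mathrm{vol}$ | The cube $[0,1]^m$ and Lebesgue measure on it |
| $y^*$, $U^*$ | The minimum of $Q:\Omega\to\mathbb R$ and the set of minimisers |
| $\Delta$, $\bar\Delta$ | The loss $Q-y^*$ and its maximum |
| $V(s)$ | $\mathrm{vol}\{u\in\Omega:\Delta(u)\le s\}$ |
| $\lVert u\rVert_*$ | The Euclidean distance from $u$ to $U^*$ |
| $c$, $C$ | Positive constants, varying from line to line, which depend only on $m$ and $Q$ unless stated otherwise |
| $f\asymp g$ | $cg\le f\le Cg$ |

## 1 Introduction

Sampled-data extremum seeking connects an optimisation algorithm to a stable plant. Each trial input is held for a waiting time $T$, after which the output is read as an approximate value of the steady-state map (Teel and Popović, 2001). Khong et al. (2013) use the DIRECT method of Jones et al. (1993) in this way to seek global extrema of multivariable plants. They observe that DIRECT samples densely, so it never stops driving the plant away from the optimum. They therefore add a stopping rule, which requires the Lipschitz constant that DIRECT was designed to do without.

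Density of the samples shows that there are infinitely many excursions, but not how frequent they are. For a plant in continuous operation, the frequency determines the cost. This raises the following question: *what share of its time does DIRECT spend away from the optimum if it is never stopped, and how does this share depend on the accuracy of the measurements?*

The existing theory addresses other quantities. Gablonsky (2001) bounds the size of the largest rectangle, and Finkel and Kelley (2004) study cluster points. Finite-time bounds for DIRECT-like tree searches concern the best point found (Munos, 2011; Al-Dujaili et al., 2016; Bartlett et al., 2019). The robustness theorem of Khong et al. (2013) concerns the best measured value, and its error bound is linear in the perturbation.

Two works come closer. Finkel and Kelley (2006) show that the balance parameter can obstruct local refinement and makes DIRECT sensitive to additive constants. Jones and Martins (2021) discuss the effort spent on global search under the name 'global drag'. Cumulative loss has been analysed for other methods, including the Piyavskij–Shubert algorithm (Gokcesu and Gokcesu, 2021) and expected improvement (Wang et al., 2026). To our knowledge, neither the sample distribution nor the cumulative loss of DIRECT has been determined.

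This paper gives two-sided estimates of both, for DIRECT with ties broken. The mechanism is that each iteration incurs, on average, a loss of constant order, almost regardless of how many samples it takes. The mean loss is thus governed by the number of samples per iteration.

With exact measurements and no balance term, this number tends to infinity on average for every Lipschitz map with a null set of minimisers. No stopping rule is then needed for convergence in the mean. Under a growth condition on $V$, a perturbation of size $\sigma$ can hold the number down to order $\log(1/\sigma)$, and no lower. In consequence, a transient that is exponentially small in $T$ can leave a permanent mean error of order $1/T$. The same quantity limits the number of plants that can be kept busy in parallel.

Section 2 specifies the algorithm and relates the loss to the iteration count. The sampling law is derived in Section 3, and the mean loss is estimated in Section 4. Sections 5 and 6 treat dynamical plants and multiple units. Two sharpness examples follow in Section 7.

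## 2 The DIRECT method without termination

The following assumption is in force throughout.

**Assumption 1** *The map $Q:\Omega\to\mathbb R$ is nonconstant and Lipschitz with constant $L$. The measurement at the sample $u_k$, $k=0,1,\dots$, is $y_k=Q(u_k)+e_k$, where $|e_k|\le\nu\le1$. The balance parameter satisfies $0\le\epsilon\le1$.*

The algorithm does not know $L$, and the errors may depend on the past in any way. Define the *perturbation level*

$$\sigma:=\nu+\epsilon|y^*|.$$

For a rectangle $H$, let $u_H$ be its centre, $y_H$ the measurement there, and $d_H$ its centre-to-vertex distance.

**Algorithm 1** *Sample the centre of $\Omega$ and put $P_0:=\{\Omega\}$. Iteration $p=0,1,\dots$ consists of the following steps.*

(i) *Put $\hat y_p:=\min_{H\in P_p}y_H$ and $z_p:=\hat y_p-\epsilon|\hat y_p|$.*

(ii) *Call $H\in P_p$ potentially optimal if, for some $K>0$,*

$$y_H-Kd_H\le y_G-Kd_G\quad\forall G\in P_p,\qquad y_H-Kd_H\le z_p.\tag{1}$$

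(iii) *Form $S_p$ by choosing one potentially optimal rectangle of each size for which there is one.*

(iv) *For each $H\in S_p$ and each direction in which $H$ is longest, sample the two points one third of a side away from $u_H$. Trisect $H$ along these directions in turn, best measurement first, always continuing with the middle piece. The resulting partition is $P_{p+1}$.*

**Remark 2** The choice in step (iii) is arbitrary. Tie-breaking of this kind is used by Jones (2001) and Gablonsky and Kelley (2001). Potentially optimal rectangles of equal size have equal measurements. Hence, if the measurements are distinct, Algorithm 1 coincides with the original method and with Algorithm 1 of Khong et al. (2013).

We recall the geometry from Jones et al. (1993), taking rectangles to be half-open. A rectangle of volume $3^{-r}$ is said to have *class* $r$. If $r=mi+j$ with $0\le j<m$, its centre-to-vertex distance is $\ell_r=\frac12 3^{-i}(m-8j/9)^{1/2}$. Therefore

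$$\ell_r^m\asymp3^{-r},\qquad \ell_{r+1}\le\theta\ell_r,\qquad\theta:=(1-8/(9m))^{1/2}<1.\tag{2}$$

Dividing a rectangle of class $r$ takes between $2$ and $2m$ samples and produces pieces with classes in $\{r+1,\dots,r+m\}$. The middle piece keeps the old measurement. Distinct rectangles of the same class occurring in a run are disjoint.

Let $n_q:=|P_q|$ be the number of samples after $q$ iterations, and let $D_q:=\max_{H\in P_q}d_H$. Classes in $P_q$ do not exceed $mq$, so

$$2\le n_{q+1}-n_q\le C(q+1),\qquad n_{q+1}\le(2m+1)n_q.\tag{3}$$

Write $H_q(u)$ for the member of $P_q$ containing $u$. The *sample density* is $\rho_q(u):=1/\mathrm{vol}\,H_q(u)$, so that $\int_\Omega\rho_q=n_q$. The *mean loss* and the *excursion frequency* are

$$J_n:=\frac1n\sum_{k<n}\Delta(u_k),\qquad F_n:=\frac1n\,\#\{k<n:\Delta(u_k)\ge\bar\Delta/2\}.$$

Note that $J_n\ge\bar\Delta F_n/2$. Finally, put

$$\kappa_-:=\liminf_{q\to\infty}n_q/q,\qquad\kappa_+:=\limsup_{q\to\infty}n_q/q.$$

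The first lemma records what is needed from the convex hull description of (1) in Jones et al. (1993).

**Lemma 3** (i) *For every $w<z_p$, the set $S_p$ contains a minimiser of $(y_H-w)/d_H$ over $P_p$. It also contains a largest rectangle of $P_p$.*

(ii) *If $H\in S_p$, $G\in P_p$ and $d_G\ge d_H$, then $(y_H-z_p)/d_H\le(y_G-z_p)/d_G$. In particular, there is a constant $B$, depending only on $Q$, such that*

$$y_H-z_p\le Bd_H/D_p\qquad\forall H\in S_p.\tag{4}$$

**PROOF.** (i) The minimal ratio $K$ is positive. We have $y_G-Kd_G\ge w$ for all $G\in P_p$, with equality at the minimisers. The minimisers therefore satisfy (1), and by Remark 2 one of them is selected. When $w$ is sufficiently negative, every minimiser is a largest rectangle.

(ii) By (1), $K\ge(y_H-z_p)/d_H$, and so

$$y_G-z_p\ge y_H-z_p+K(d_G-d_H)\ge(y_H-z_p)d_G/d_H.$$

For (4), take $G$ to be a largest rectangle and $B:=\bar\Delta+\max|Q|+3$. □

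**Lemma 4** *For $q\ge1$ and $\delta>0$, the rectangles of $P_q$ with $d_H\le\delta$ have total volume at most $Cq\delta^m$. Moreover, $D_q\asymp q^{-1/m}$.*

**PROOF.** Let $r$ be the least class with $\ell_r\le\delta$. The first claim is trivial if $r=0$. Otherwise, each rectangle in question lies in a divided rectangle whose class is between $r-m$ and $r-1$. At most $q$ rectangles of any one class have been divided. The total volume is thus at most $mq3^{m-r}\le Cq\delta^m$.

Taking $\delta=D_q$ gives $D_q\ge cq^{-1/m}$. The reverse bound follows as in Gablonsky (2001). By Lemma 3(i), at least $q$ distinct rectangles with $d_H\ge D_q$ have been divided. Hence $q\le\sum_{r:\,\ell_r\ge D_q}3^r\le CD_q^{-m}$. □

**Lemma 5** *Let $\delta_p:=\min_{k<n_p}\Delta(u_k)$. For $q\ge C$,*

$$n_qF_{n_q}\ge cq,\qquad n_qJ_{n_q}\le Cq+\sum_{p<q}(n_{p+1}-n_p)(\delta_p+2\nu).\tag{5}$$

*Consequently, with the convention $1/\infty=0$,*

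$$\liminf_{n\to\infty}F_n\ge\frac c{\kappa_+},\qquad\limsup_{n\to\infty}J_n\le C\Big(\frac1{\kappa_-}+\nu\Big).\tag{6}$$

**PROOF.** The set $\{\Delta\ge3\bar\Delta/4\}$ has positive volume. Once $LD_q\le\bar\Delta/4$, every $H\in P_q$ meeting this set has $\Delta(u_H)\ge\bar\Delta/2$. Each such $H$ has volume at most $C/q$ by Lemma 4. This proves the first bound.

Next, $z_p\le\hat y_p\le y^*+\delta_p+\nu$. For $u\in H\in S_p$, inequality (4) then gives

$$\Delta(u)\le y_H-y^*+\nu+Ld_H\le\delta_p+2\nu+Cd_H/D_p.$$

The members of $S_p$ have distinct classes, so $\sum_{H\in S_p}d_H/D_p\le1/(1-\theta)$. Summing over the new samples and over $p$ proves the second bound.

The sequences $nF_n$ and $nJ_n$ are nondecreasing. By (3), estimates at the indices $n_q$ therefore extend to all $n$ at the cost of a constant factor. Since $\delta_p\le LD_p\to0$, (6) follows. □

## 3 The sampling law of DIRECT

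By Lemma 3(i), DIRECT pursues all target levels $w<z_p$ at once. Pursuing a single target resembles the P-algorithm (Calvin and Žilinskas, 1999). The next lemma measures the refinement that one target forces. It involves

$$I(b):=\int_\Omega\frac{du}{(\Delta(u)+b)^m},\qquad b>0.$$

This integral is known to govern the cost of certified Lipschitz optimisation (Hansen et al., 1991; Bachoc et al., 2021). The device of counting all rectangles that can ever pass a given test follows Munos (2011).

**Lemma 6** *If $b>0$, $b\ge4\sigma$ and $q\ge CI(b)$, then*

$$\rho_q(u)\ge\frac{cq}{I(b)\,(\Delta(u)+b)^m}\qquad\forall u\in\Omega.$$

**PROOF.** The function $t\mapsto t-\epsilon|t|$ is nondecreasing and $2$-Lipschitz. Also $y^*-\nu\le\hat y_p\le y^*+\nu+LD_p$. It follows that

$$y^*-2\sigma\le z_p\le y^*-\epsilon|y^*|+2\nu+2LD_p.\tag{7}$$

Thus $w:=y^*-b$ lies below every $z_p$. Since $\nu\le b/4$,

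$$\tfrac12(\Delta(u_H)+b)\le y_H-w\le2(\Delta(u_H)+b).$$

Fix $K\ge4L$ and call $H$ *open* if $y_H-w\le Kd_H$. On an open rectangle, $\Delta+b\le3Kd_H$. Rectangles of one class are disjoint, so the number of open rectangles in the entire run is at most

$$\sum_r3^r\,\mathrm{vol}\{\Delta+b\le3K\ell_r\}=\int_\Omega\sum_{r:\,3K\ell_r\ge\Delta(u)+b}3^r\,du\le C_1K^mI(b),$$

where $C_1$ depends only on $m$. Choose $K$ to make the last expression equal to $q/2$. The hypothesis on $q$ ensures that $K\ge4L$.

By Lemma 3(i), an iteration divides an open rectangle whenever one is present. Hence some $P_p$ with $p<q$ contains none. For $u\in H\in P_p$ this means that

$$Kd_H<2(\Delta(u)+b+Ld_H),$$

so $d_H\le4(\Delta(u)+b)/K$. The claim follows because $P_q$ refines $P_p$. □

Different points are best served by different targets. Under the following condition, the best target for each point gives the correct order of the density.

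**Assumption 7** *There are $0<\lambda\le\Lambda<m$ and $A\ge1$ such that*

$$A^{-1}t^\lambda V(s)\le V(ts)\le At^\Lambda V(s)\qquad\text{whenever }0<s\le ts\le\bar\Delta.$$

Since $V=1$ on $[\bar\Delta,\infty)$, the upper bound then holds for all $s>0$ and $t\ge1$.

**Definition 8** *The map $Q$ has minima of order $\alpha\ge1$ if $U^*$ is finite and $\Delta(u)\asymp\|u\|_*^\alpha$ on $\Omega$. Minima of order $2$ are called nondegenerate.*

For minima of order $\alpha$ one has $V(s)\asymp s^{m/\alpha}$ on $(0,\bar\Delta]$, so Assumption 7 holds precisely when $\alpha>1$.

It also holds if $Q$ is real analytic near $\Omega$ and has a global minimiser in the interior. Indeed, for nonconstant analytic $Q$ it is known that $V(s)\asymp s^{\lambda_0}(\log(1/s))^j$ as $s\to0$, for some $\lambda_0>0$ and integer $j\ge0$ (Comte et al., 2000; Watanabe, 2009). An interior minimiser gives $V(s)\ge cs^{m/2}$ for small $s$, and hence $\lambda_0\le m/2$.

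**Theorem 9** *Suppose that Assumption 7 holds.*

(i) *For arbitrary errors bounded by $\nu$, if $\Delta(u)+\sigma>0$ and $q\ge C(\Delta(u)+\sigma)^{-m}$, then*

$$\rho_q(u)\ge\frac{cq}{V(\Delta(u)+\sigma)}.$$

(ii) *Suppose also that $4\nu\le\epsilon|y^*|$, which includes the case $\nu=0$. For every $s_0>0$ there is a $q_0$ such that*

$$\rho_q(u)\asymp\frac q{V(\Delta(u)+\sigma)}\tag{8}$$

*whenever $q\ge q_0$ and $\Delta(u)+\sigma\ge s_0$. The constants in (8) do not depend on $s_0$, $\nu$ or $\epsilon$.*

**PROOF.** Put $s:=\Delta(u)+\sigma$.

(i) Clearly $I(4s)\le s^{-m}$. Splitting $\Omega$ dyadically according to the value of $\Delta$ and using $\Lambda<m$ gives

$$I(4s)\le\frac{V(s)}{s^m}+\sum_{j\ge1}\frac{V(2^js)}{(2^{j-1}s)^m}\le\frac{CV(s)}{s^m}.$$

Now apply Lemma 6 with $b=4s$.

(ii) Only the upper bound remains. Let $G\in S_p$, $p<q$, be the rectangle whose division produced $H_q(u)$. The class of $H_q(u)$ is at most $m(p+1)$, and $D_q\to0$. So $p\to\infty$ as $q\to\infty$, uniformly in $u$. For large $q$ we may thus assume that $p\ge1$ and $LD_p\le s_0/90$.

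The hypothesis gives $\epsilon|y^*|-3\nu\ge\sigma/5$. By (7),

$$y_G-z_p\ge\Delta(u)+\epsilon|y^*|-3\nu-3LD_p\ge s/6.$$

On the other hand, any $G'\in P_p$ which meets $\{\Delta\le s\}$ satisfies

$$y_{G'}-z_p\le s+LD_p+\nu+2\sigma\le5s.$$

For such a $G'$, either $d_{G'}<d_G$, or Lemma 3(ii) gives $d_{G'}\le30d_G$. These rectangles cover $\{\Delta\le s\}$. Lemma 4 therefore yields

$$V(s)\le Cp\,d_G^m\le Cq\,\mathrm{vol}\,H_q(u).\qquad\square$$

**Remark 10** Suppose that the level sets of $Q$ are null. The *rank* $V(\Delta(u))$ is the fraction of inputs that are better than $u$, and it is uniformly distributed under Lebesgue measure. Where $\Delta(u)\ge\sigma$, (8) says that the density is comparable to $q$ divided by the rank. The best $1\%$–$2\%$ of inputs and the best $10\%$–$20\%$ thus receive comparable effort, provided both bands lie above the level $\sigma$. Below that level, the density is uniform up to constants.

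## 4 Robustness analysis of the mean loss

### 4.1 Exact sampling

**Theorem 11** *Suppose that $\sigma=0$.*

(i) *If $\mathrm{vol}\,U^*=0$, then $n_q/q\to\infty$ and $J_n\to0$.*

(ii) *If $Q$ has minima of order $\alpha>1$, then $J_n\asymp n^{-1/2}$ for large $n$.*

(iii) *If $Q$ has minima of order $1$, then $J_n\le C/\log n$ for large $n$.*

**PROOF.** (i) Let $\mu_b$ be the probability measure with density $(\Delta+b)^{-m}/I(b)$. For any $u^*\in U^*$,

$$I(b)\ge\int_\Omega(L\|u-u^*\|_2+b)^{-m}du\to\infty\quad\text{as }b\to0.$$

For fixed $s>0$, it follows that $\mu_b\{\Delta>s\}\le s^{-m}/I(b)\to0$ as $b\to0$. For fixed $b$, we have $\mu_b\{\Delta\le s\}\to0$ as $s\to0$, because $U^*$ is null.

Starting from $s_1=\bar\Delta$, we can therefore choose $b_i>0$ and $s_{i+1}\in(0,s_i)$ alternately so that

$$\mu_{b_i}\{s_{i+1}<\Delta\le s_i\}\ge1/2.$$

Fix $N$. For large $q$, Lemma 6 applies to each of $b_1,\dots,b_N$. Integrate its bound for $b_i$ over the $i$-th of these disjoint sets and add the results. This gives $n_q\ge cNq$, with $c$ independent of $N$. Hence $\kappa_-=\infty$, and (6) gives $J_n\to0$.

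(ii) Here $y_H=y^*+\Delta(u_H)$, and by (7) Lemma 3(i) applies to $w=y^*-b$ for every $b>0$. Comparison of volumes shows that, for all $r$ and all $x>0$,

$$\#\{H\text{ of class }r:\|u_H\|_*\le x\ell_r\}\le C(1+x^m).\tag{9}$$

Let $\gamma>0$ be a small constant, let $q$ be large, and put $\delta:=e^{-\gamma q}$.

*Step 1.* Call $H$ *coarse* if $d_H>\delta$ and $\|u_H\|_*\le2d_H$. Suppose that $P_p$ contains a coarse $H$, and take $b=Cd_H^\alpha\ge\Delta(u_H)$. Lemma 3(i) provides $G\in S_p$ with

$$(\Delta(u_G)+b)/d_G\le2b/d_H.$$

It follows that $d_G\ge d_H/2\ge\delta/2$ and that $\Delta(u_G)\le Cd_H^{\alpha-1}d_G\le Cd_G^\alpha$. Thus $\|u_G\|_*\le Cd_G$.

By (2) and (9), the run contains at most $C(1+\gamma q)$ such rectangles $G$. This is less than $q/3$ if $\gamma$ is small. Hence some $P_{p_1}$ with $p_1\le q/3$ has no coarse rectangle. Since partitions only become finer,

$$d_{H_p(u)}\le\max\{\delta,\|u\|_*\}\qquad\forall u\in\Omega,\ p\ge p_1.\tag{10}$$

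*Step 2.* Fix $u$ with $t:=\|u\|_*\ge\delta$, and put $\beta:=(\gamma q)^{1/m}$. Now call $H$ *open* if

$$\Delta(u_H)+t^\alpha\le\beta t^{\alpha-1}d_H.$$

An open rectangle satisfies

$$d_H\ge\frac t\beta,\qquad\frac{\|u_H\|_*}{d_H}\le C\beta\Big(\frac t{\beta d_H}\Big)^{1-1/\alpha}.$$

Sum (9) over the classes with $\ell_r\ge t/\beta$. Since $\alpha>1$, the terms $x^m$ are dominated by a geometric series. The number of open rectangles is therefore at most

$$C\big(1+\log(\beta/\delta)+\beta^m\big)<q/3,$$

provided $\gamma$ is small and $q$ is large, independently of $u$.

By Lemma 3(i) with $b=t^\alpha$, some $P_p$ with $p_1\le p\le q$ has no open rectangle. For $H=H_p(u)$, (10) gives $\|u_H\|_*\le2t$. Since $H$ is not open, $\beta t^{\alpha-1}d_H\le Ct^\alpha$. Hence

$$\rho_q(u)\ge cq\|u\|_*^{-m}\qquad\text{whenever }\|u\|_*\ge e^{-\gamma q}.$$

Integrating near one minimiser gives $n_q\ge cq^2$. By (3), $n_q\asymp q^2$.

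Applying (10) at a minimiser gives $\delta_q\le Le^{-\gamma q}$ for large $q$. The sum in (5) is therefore bounded, and $n_qJ_{n_q}\asymp q$. This proves (ii).

(iii) For later use we first allow any $\sigma\ge0$. For minima of order $1$, $I(t)\le C\log(1/t)$ when $t\le1/2$. Let $\tau>0$ be small, with $\tau\ge4\sigma$, and let $q\ge C\log(1/\tau)$. If $t=\|u\|_*\in[\tau,1/2]$, then Lemma 6 with $b=t$ gives $\rho_q(u)\ge cq/(t^m\log(1/t))$. Integration yields

$$n_q\ge cq\log\log(1/\tau).\tag{11}$$

When $\sigma=0$ we may take $\tau=e^{-cq}$. Together with (3), this gives $q/n_q\le C/\log q\le C/\log n_q$. Furthermore, $\delta_p\le LD_p\le Cn_{p+1}^{-1/(2m)}$ by (3) and Lemma 4. The sum in (5) is thus at most $Cn_q^{1-1/(2m)}$, and (iii) follows. □

### 4.2 Imprecise sampling and the balance parameter

The next result gives three ways in which convergence in the mean is lost. It needs no condition on $Q$ beyond Assumption 1.

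**Theorem 12** *Let $0<a\le1/2$, and suppose that one of the following holds.*

(a) *$\epsilon|y^*|\ge2a$ and $\nu\le|y^*|/4$.*

(b) *$\liminf_k y_k>\inf_k y_k+a$.*

(c) *The errors are random and, conditionally on the past, each $y_k$ has a density bounded by $1/a$.*

*Then, almost surely in case* (c),

$$\kappa_+\le C\log(1/a),\qquad\liminf_{n\to\infty}F_n\ge\frac c{\log(1/a)}.$$

**PROOF.** By (6) it suffices to bound $\kappa_+$. Fix $0<\eta\le1/2$. Call the division of $H\in S_p$ *ordinary* if $y_H-z_p\ge\eta$ or $y_H=\hat y_p$.

By (2) and (4), an iteration has at most $C\log(1/\eta)$ divisions of the first kind. It has at most one of the second kind, because $K>0$ in (1) excludes all but the largest rectangles with $y_H=\hat y_p$.

Call the remaining divisions *exceptional*. By (4) and $z_p\le\hat y_p$, they satisfy

$$0<y_H-\hat y_p<\eta,\qquad d_H\ge(y_H-\hat y_p)D_p/B.\tag{12}$$

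(a) Take $\eta=a$. For large $p$ we have $|\hat y_p|\ge|y^*|/2$, so $y_H-z_p\ge\epsilon|\hat y_p|\ge a$ for every $H\in P_p$. All divisions are eventually ordinary.

(b) Take $\eta=a$. Only finitely many measurements lie within $a$ of $\inf_ky_k$. Hence $\hat y_p$ is eventually equal to this infimum. After that, exceptional divisions involve only finitely many centres, each with a fixed positive gap $y_H-\hat y_p$. Successive divisions at one centre have distinct classes. By (12) and Lemma 4, the first $q$ iterations therefore contain only $O(\log q)$ exceptional divisions. These do not affect $\kappa_+$.

(c) The measurements are almost surely distinct. For $k\ge1$, compare sample $k$ with the best earlier sample, and say that the worse of the two is *retired by* $k$. Put

$$g_k:=\big|y_k-\min_{j<k}y_j\big|,\qquad X_k:=\mathbf 1_{\{g_k<\eta\}}\log(1/g_k).$$

Consider an exceptional division of $H\in S_p$ with $q\le p<2q$. Its centre was retired by some $k<n_p$, and $g_k\le y_H-\hat y_p<\eta$. By (12) and Lemma 4,

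$$cg_kD_q\le d_H\le D_q.$$

The centre retired by $k$ thus takes part in at most $CX_k$ exceptional divisions during these $q$ iterations. Consequently,

$$n_{2q}-n_q\le Cq\log(1/\eta)+C_2\sum_{1\le k<n_{2q}}X_k,\tag{13}$$

where $C_2$ depends only on $m$ and $Q$.

The conditional density of $g_k$ is at most $2/a$. The conditional mean of $X_k$ is therefore at most

$$\frac2a\int_0^\eta\log(1/t)\,dt\le\frac{4\sqrt\eta}a,$$

and its conditional second moment is bounded uniformly in $k$. The strong law for square-integrable martingale differences gives

$$\limsup_{n\to\infty}\frac1n\sum_{1\le k<n}X_k\le\frac{4\sqrt\eta}a\quad\text{almost surely}.$$

Choose $\eta=c_0a^2$, with a constant $c_0\le1$ such that $4C_2\sqrt{c_0}<1/4$. For large $q$, the last term of (13) is then at most $n_{2q}/4$. Hence

$$\frac{n_{2q}}{2q}\le\frac23\,\frac{n_q}q+C\log(1/a).$$

Iterating along the powers of two and using the monotonicity of $n_q$ gives $\kappa_+\le C\log(1/a)$. □

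Combining this with the sampling law gives the main robustness result.

**Theorem 13** *Suppose that Assumption 7 holds. There is a $\sigma_0>0$, depending only on $m$ and $Q$, such that every run with $0<\sigma\le\sigma_0$ satisfies*

$$\kappa_-\ge c\log(1/\sigma),\qquad\limsup_{n\to\infty}J_n\le\frac C{\log(1/\sigma)}.\tag{14}$$

*The reverse bounds*

$$\kappa_+\le C\log(1/\sigma),\qquad\liminf_{n\to\infty}J_n\ge\frac c{\log(1/\sigma)}\tag{15}$$

*hold in each of the following cases.*

(a) *$\nu\le\epsilon|y^*|$, with arbitrary errors.*

(b) *$\nu\ge\epsilon|y^*|$, the first sample with $\Delta(u_k)<\nu/2$ has error $-\nu$, and all other measurements are exact.*

(c) *$\nu\ge\epsilon|y^*|$ and the errors are independent and uniform on $[-\nu,\nu]$. In this case (15) holds almost surely.*

*In particular, the worst asymptotic mean loss over $\nu$-bounded errors has exact order $1/\log(1/\sigma)$.*

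**PROOF.** For $q\ge C\sigma^{-m}$, Theorem 9(i) gives

$$\frac{n_q}q\ge c\int_\Omega\frac{du}{V(\Delta(u)+\sigma)}.$$

Fix $t\ge2$ with $A^{-1}t^\lambda\ge2$. If $j\ge1$ and $t^j\sigma\le\bar\Delta$, the set $\{t^{j-1}\sigma<\Delta\le t^j\sigma\}$ has volume at least $V(t^j\sigma)/2$. On this set,

$$V(\Delta+\sigma)\le V(2t^j\sigma)\le CV(t^j\sigma).$$

Each such set contributes at least $c$ to the integral, and there are at least $c\log(1/\sigma)$ of them. Together with (6) and $\nu\le\sigma$, this proves (14).

For (15), apply the corresponding case of Theorem 12 with $a=\sigma/4$, $a=\nu/2$ and $a=2\nu$, respectively. In case (a) we have $y^*\ne0$, and we take $\sigma_0\le|y^*|/4$. In case (b) the required sample exists because $D_q\to0$, and $\inf_ky_k<y^*-\nu/2$ while $\liminf_ky_k\ge y^*$. □

**Remark 14** Take $\epsilon>0$, exact measurements and nondegenerate minima. If $y^*=0$, the cumulative loss $nJ_n$ has order $\sqrt n$ by Theorem 11. After any nonzero constant is added to $Q$, it has order $n$ by Theorem 12(a). This quantifies the additive sensitivity found by Finkel and Kelley (2006).

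## 5 Extremum seeking in the mean

### 5.1 The dynamical plant

Consider a plant with input $u(t)\in\Omega$, output $y(t)$ and steady-state map $Q$. We use the following quantitative settling condition, which places no restriction on the state dimension.

**Assumption 15** *There are $\Gamma\ge1$ and $\omega>0$ such that, for the initial state considered and every piecewise constant input,*

$$|y(t)-Q(v)|\le\Gamma e^{-\omega\tau}$$

*whenever $0<\tau\le t$ and the input equals $v$ on $[t-\tau,t)$.*

The loop is closed as in Khong et al. (2013), but without a stopping rule. The input is $u_k$ on $[kT,(k+1)T)$. Algorithm 1, with deterministic rules for breaking ties and ordering samples, receives

$$y_k:=y((k+1)T)+\xi_k,$$

where the sensor noise satisfies $|\xi_k|\le\bar\xi$. We may therefore take

$$\nu=\Gamma e^{-\omega T}+\bar\xi,\qquad\sigma=\Gamma e^{-\omega T}+\bar\xi+\epsilon|y^*|.$$

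### 5.2 The mean output error

Define

$$E(t):=\frac1t\int_0^t|y(s)-y^*|\,ds.$$

**Theorem 16** *Let Assumption 15 hold, with $\nu\le1$ and $\Gamma e^{-\omega T/2}\le\bar\Delta/4$.*

(i) *If Assumption 7 holds and $\sigma\le\sigma_0$, then*

$$\limsup_{t\to\infty}E(t)\le\frac{C+\Gamma}{\log(1/\sigma)}.$$

*For $\epsilon=\bar\xi=0$, this bound is $O(1/T)$ as $T\to\infty$.*

(ii) *If $0<\epsilon|y^*|\le1$ and $\nu\le|y^*|/4$, then*

$$\liminf_{t\to\infty}E(t)\ge\frac c{\log(2/(\epsilon|y^*|))}.$$

(iii) *If the $\xi_k$ are independent with densities bounded by $1/a$, where $0<a\le1/2$, then almost surely*

$$\liminf_{t\to\infty}E(t)\ge\frac c{\log(1/a)}.$$

*The lower bounds in* (ii) *and* (iii) *do not depend on $T$.*

**PROOF.** During the $k$-th period, $|y(t)-y^*|\le\Delta(u_k)+\Gamma e^{-\omega(t-kT)}$. If $\Delta(u_k)\ge\bar\Delta/2$, then $|y(t)-y^*|\ge\bar\Delta/4$ throughout the second half of that period. Hence

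$$\frac{\bar\Delta}8F_n\le E(nT)\le J_n+\frac\Gamma{\omega T}.\tag{16}$$

The output is bounded, so it suffices to consider the times $nT$. Since $\sigma\ge e^{-\omega T}$, we have $\omega T\ge\log(1/\sigma)$, and (i) follows from (14).

Part (ii) follows from (16) and Theorem 12(a). For (iii), the value $y((k+1)T)$ is determined by $\xi_0,\dots,\xi_{k-1}$, so Theorem 12(c) applies. □

**Remark 17** Dense sampling does not by itself force these lower bounds. Suppose that after iteration $p$, the input with the best measurement is held for $p^2$ further periods, with no data recorded. Its loss is at most $\delta_{p+1}+2\nu$, and each hold adds at most $\Gamma/\omega$ of transient error to the integral. By (3), the first $q$ iterations spend $O(q^2)$ periods on sampling, against order $q^3$ periods on holding. Under Assumptions 1 and 15 alone, it follows that $\limsup_tE(t)\le2\nu$. This schedule remains dense and uses no Lipschitz constant.

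## 6 Extension to multiple units

Suppose that $M$ units share the map $Q$ and that all measurements satisfy Assumption 1. As in Khong et al. (2013), the samples of each iteration are distributed among the units. The first $q$ iterations then take

$$W_q:=\sum_{p<q}\lceil(n_{p+1}-n_p)/M\rceil$$

periods. The mean number of busy units is $M_q:=(n_q-1)/W_q$. It is also the speed-up over taking the same samples serially.

**Corollary 18** (i) *If $\sigma=0$ and $\mathrm{vol}\,U^*=0$, then $M_q\to M$.*

(ii) *Under the hypotheses of Theorem 13, in each of its cases* (a)–(c) *and almost surely in* (c), *$M_q\asymp\min\{M,\log(1/\sigma)\}$ for large $q$. The constants do not depend on $M$.*

**PROOF.** We have

$$\max\{q,(n_q-1)/M\}\le W_q\le q+(n_q-1)/M.$$

Apply Theorem 11(i) for the first claim, and (14) and (15) for the second. □

In the cases covered by (ii), the useful number of units therefore grows only in proportion to the number of digits of accuracy.

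## 7 Examples

### 7.1 A plant with mean error of order $1/T$

Let $u_0$ be the centre of $\Omega$ and let $Q(u)=\|u-u_0\|_2^2$. Consider

$$\dot x_1=-x_1+Q(u),\qquad\dot x_2=-x_2,\qquad y=x_1+x_2,\qquad x(0)=(0,-1),$$

with $\epsilon=\bar\xi=0$. Since $0\le x_1\le m/4$ and $x_2=-e^{-t}$, Assumption 15 holds with $\omega=1$ and $\Gamma=1+m/4$.

The first measurement is $-e^{-T}$, while $\liminf_ky_k\ge0$. Theorem 12(b) thus applies with $a=e^{-T}/2$. Together with (16) and Theorem 16(i), it gives

$$\frac cT\le\liminf_{t\to\infty}E(t)\le\limsup_{t\to\infty}E(t)\le\frac CT$$

for all large $T$.

The lower bound comes from the inputs chosen, since $\liminf_nF_n\ge c/T$. On the static map $Q$, the same algorithm has $F_n\to0$. An initial transient of size $e^{-T}$ has permanently changed the allocation of samples.

### 7.2 A conical minimum

For minima of order $1$ and small $\sigma>0$, inequality (11) with $\tau=4\sigma$ and (6) give

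$$\limsup_{n\to\infty}J_n\le\frac C{\log\log(1/\sigma)}.\tag{17}$$

We show that neither this bound nor Theorem 11(iii) can be improved in general. In particular, Theorem 13 fails if $\Lambda=m$ is allowed in Assumption 7.

Let $m=1$. For $j\ge0$, put

$$s_j:=2-\frac1{j+1},\qquad\Pi_j:=\{u:3^{-j}/4\le|u-1/2|\le3^{-j}/2\}.$$

Let $\Delta=s_j3^{-j}$ on $\Pi_j$, interpolate linearly between consecutive plateaus, and put $\Delta(1/2)=0$. Then $Q:=1+\Delta$ is $24$-Lipschitz and has a minimum of order $1$. Take $\nu=0$, so that $\sigma=\epsilon$.

**Proposition 19** *For this map, $J_n\asymp1/\log n$ for large $n$ if $\epsilon=0$. For small $\epsilon>0$, the lower and upper limits of $J_n$ both have order $1/\log\log(1/\epsilon)$.*

**PROOF.** The upper bounds are Theorem 11(iii) and (17). By Lemma 5, it remains to bound $n_q$ from above.

The first sample is the minimiser, so $z_p=1-\epsilon$ for all $p$. Call $(\Delta(u_H)+\epsilon)/d_H$ the *slope* of $H$. For $i\ge3$, say that a ternary interval has *type* $(j,i)$ if it has class $j+i$ and its centre lies in $\Pi_j$. There are at least $3^i/4$ such intervals. Their common slope is

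$$K_{j,i}=2\cdot3^i(s_j+\epsilon3^j)\ge54,$$

which is strictly increasing in $j$.

Suppose that an interval of type $(j,i)$ has not been divided before iteration $p$. Then $P_p$ contains either that interval or one of its ancestors. An ancestor has slope at most $K_{j,i}/3+24\le K_{j,i}$. Lemma 3(ii) therefore implies that

$$\text{every }H\in S_p\text{ of class at least }j+i\text{ has slope at most }K_{j,i}.\tag{18}$$

In particular, type $(j,i)$ must be exhausted before any interval of type $(j+1,i)$ is divided. Only one interval of each type is divided per iteration. By induction, exhausting type $(j,i)$ takes at least $(j+1)3^i/4$ iterations. Hence (18) holds for all $p<q$ whenever $(j+1)3^i\ge4q$.

Let $r_0$ be the least integer with $r_0\ge3$ and $3^{r_0}\ge4q$. The classes below $r_0$ account for at most $Cq$ divisions.

Now take $j\ge0$ with $\epsilon3^j\le1$, and let $i\ge3$ be least with $(j+1)3^i\ge4q$. Then $i\le r_0$. By (18), each interval of class $r_0+j$ divided in the first $q$ iterations has slope at most $6\cdot3^i$. Its centre is thus within $C3^i\ell_{r_0+j}$ of $1/2$. The number of such intervals is at most

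$$C3^i\le C\Big(1+\frac q{j+1}\Big).\tag{19}$$

If $\epsilon=0$, only classes up to $q$ occur, and summing (19) gives $n_q\le Cq\log q$.

If $\epsilon>0$, (4) and Lemma 4 show that these divisions all have $d_H\ge c\epsilon/q$. Thus only $j\le\log_3(1/\epsilon)+C$ occur. The boundedly many of these with $\epsilon3^j>1$ contribute at most $q$ divisions each. Summing (19) over the others gives $\kappa_+\le C\log\log(1/\epsilon)$. □

## 8 Concluding remarks

The mean loss of DIRECT with ties broken and no stopping rule is summarised in Table 1. The last column refers to the worst errors at a small perturbation level $\sigma>0$.

Table 1. Mean loss of Algorithm 1

| Minima | $J_n$ for $\sigma=0$ | $\limsup_nJ_n$ for $\sigma>0$ |
|---|---|---|
| Order $\alpha>1$, every such map | $\Theta(n^{-1/2})$ | $\Theta(1/\log(1/\sigma))$ |
| Order $1$, attained by some map | $O(1/\log n)$ | $O(1/\log\log(1/\sigma))$ |

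The results are asymptotic, and the dependence of the constants on $m$ and $Q$ has not been tracked. Runs in which several tied rectangles of one size are divided together are not covered.

Two questions remain open. The first is whether (8) can be refined to an exact asymptotic density. The second is whether the order $1/T$, proved sharp here by one example, is typical of noise-free plants when $\epsilon=0$.
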